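\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\batch}{\mathfrak{B}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\etaVar}{\eta^*_{\mathrm{var}}}
\newcommand{\normF}[1]{\|#1\|_{\mathrm{F}}}

\title{A Short Proof of the Exact Mean Square Stability Threshold of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear stability analysis explains which minima of the loss can attract an
optimization method. For stochastic gradient descent (SGD), Mulayoff and Michaeli
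determined the exact step size at which mean square stability is lost. The hard part
of their proof is a Perron--Frobenius theorem for sums of Kronecker products, which
puts a dominant eigenvector of the second-moment dynamics in the cone of positive
semi-definite matrices. In this paper, we prove their theorem in full without
locating any eigenvector. One chain of inequalities bounds the mean squared norm of a
product of $t$ SGD steps from above and below. For odd $t$, the same chain shows that
negative eigenvalues cannot cause instability. Convergence below the threshold,
boundedness at the threshold and divergence above it then follow together. The
deepest tool we use is the spectral theorem for symmetric matrices. The argument also
gives a convergence rate, and it recovers the threshold and the limiting covariance
at non-interpolating minima.
\end{abstract}

\section{Introduction}

An optimization method can settle only at minima where its dynamics are stable. For
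gradient descent (GD) with step size $\eta$, linear stability at a minimum with
Hessian $H$ amounts to $\eta\le 2/\lmax(H)$. For stochastic GD (SGD), the answer also
depends on the batch size and on the Hessians of the individual samples.
\citet{wu2018} gave a sufficient condition for stability in mean square, and
\citet{ma2021} gave an exact but implicit one. \citet{mulayoff2024} then obtained the
threshold in closed form.

The formula is easy to guess. The second moment of the iterates is propagated by a
symmetric matrix $Q$ that is quadratic in $\eta$, and the formula comes from solving
$\lmax(Q)\le1$. The work lies in showing that this is the right inequality, which
could fail in two ways. First, an eigenvalue below $-1$ might cause divergence at a
smaller step size. Second, an eigenvalue above $1$ might never be excited, since
second moments are always positive semi-definite (PSD). Mulayoff and Michaeli exclude
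both possibilities by studying the eigenvectors of $Q$. Their argument uses the normal
form of skew-symmetric matrices, a comparison of $2\times2$ minors with Hadamard
squares, and Cauchy interlacing, and it then invokes the criterion of \citet{ma2021}.
One can instead quote the Perron--Frobenius theory of cone-preserving maps
\citep{krein1948,evans1978}, but this moves the difficulty into the quoted theorem.

In this paper, we follow a single number, the mean squared Frobenius norm of the
product $M_t$ of $t$ update matrices. In dimension $d$, the triangle inequality and a
Rayleigh quotient give
\[
  \|Q\|^t\;\le\;\E\normF{M_t}^2\;\le\;d\,\lmax(Q^t).
\]
The left inequality says that the dynamics attain the full growth rate of $Q$. When
$t$ is odd, the right side equals $d\,\lmax(Q)^t$, so this rate cannot exceed
$\lmax(Q)$. Both possible failures are thus excluded at once, and all that remains is
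to compute $Q$.

\paragraph{Contributions.} The threshold itself is due to \citet{mulayoff2024}. What
we add is the following.
\begin{itemize}
  \item We give a short, self-contained proof of their main theorem
  (Thm.~\ref{thm:main}). It covers all batch sizes, singular Hessians and the critical
  step size. The whole proof is in Sec.~\ref{sec:proof}.
  \item We replace both their eigenvector theorem and the criterion of
  \citet{ma2021} by one elementary estimate (Lemma~\ref{lem:key}).
  \item From the same estimate we obtain a convergence rate, divergence from almost
  every starting point (Prop.~\ref{prop:rates}), and their results for
  non-interpolating minima (Thm.~\ref{thm:regular}).
\end{itemize}

\section{Background: Linearized dynamics}

Consider a loss $\mathcal{L}=\frac1n\sum_{i=1}^n\ell_i$ on $\R^d$, where $n\ge2$. SGD
with step size $\eta>0$ and batch size $B\in[n]$ is the iteration
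\[
  \theta_{t+1}=\theta_t-\frac{\eta}{B}\sum_{i\in\batch_t}\nabla\ell_i(\theta_t),
\]
where $\batch_0,\batch_1,\dots$ are independent, uniformly distributed $B$-element
subsets of $[n]$. An \emph{initialization} is a vector $\theta_0$, deterministic or
random, that is independent of the batches and has a finite second moment. Near a
minimum, one replaces each $\ell_i$ by its second-order Taylor polynomial.

\begin{definition}[Linearized dynamics]\label{def:lin}
Let $\theta^*$ be a minimum of $\mathcal{L}$ at which every $\ell_i$ is twice
differentiable, and put $g_i=\nabla\ell_i(\theta^*)$ and
$H_i=\nabla^2\ell_i(\theta^*)$. In terms of the error $x_t=\theta_t-\theta^*$,
linearized SGD is
\begin{equation}\label{eq:dyn}
  x_{t+1}=A_tx_t-v_t,\qquad
  A_t=I-\frac{\eta}{B}\sum_{i\in\batch_t}H_i,\qquad
  v_t=\frac{\eta}{B}\sum_{i\in\batch_t}g_i .
\end{equation}
\end{definition}

The Hessian of the full loss is $H=\frac1n\sum_iH_i$, and $\sum_ig_i=0$ because
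$\theta^*$ is a minimum. We write $x^{\parallel}$ and $x^{\perp}$ for the components
of $x$ in the null space of $H$ and in its orthogonal complement. The remaining
notation is standard and is listed in App.~\ref{app:notation}.

\section{Stability of the second moment}

Following \citet{mulayoff2024}, let $p=\frac{n-B}{B(n-1)}\in[0,1]$ and define
\begin{equation}\label{eq:CD}
  C=\frac12\,(H\otimes I+I\otimes H),\qquad
  D=(1-p)\,H\otimes H+\frac pn\sum_{i=1}^nH_i\otimes H_i ,
\end{equation}
as well as
\begin{equation}\label{eq:threshold}
  \etaVar=\frac{2}{\lmax(C^\dagger D)} .
\end{equation}
If $H=0$ we read this as $\etaVar=\infty$. In that case $x_t^\perp=0$, and all claims
about it are trivial. We first state the results and then derive the threshold.

\subsection{Interpolating minima}

The main theorem concerns minima that are shared by all the samples.

\begin{definition}[Interpolating minima]
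The minimum $\theta^*$ is \emph{interpolating} if $g_i=0$ and $H_i$ is PSD for every
$i\in[n]$.
\end{definition}

At such minima, \eqref{eq:threshold} is the exact stability threshold (see proof in
Sec.~\ref{sec:proof}).

\begin{theorem}[Mean square stability for interpolating minima;
\citealp{mulayoff2024}, Thm.~5]\label{thm:main}
Let $\theta^*$ be an interpolating minimum, and let $\{\theta_t\}$ follow
Def.~\ref{def:lin}. Then
\begin{enumerate}
  \item $\theta_t^{\parallel}=\theta_0^{\parallel}$ surely, for all $t\ge0$;
  \item $\limsup_{t\to\infty}\E\|\theta_t^\perp-\theta^{*\perp}\|^2$ is finite for
  every initialization if and only if $\eta\le\etaVar$;
  \item if $\eta<\etaVar$, then $\E\|\theta_t^\perp-\theta^{*\perp}\|^2\to0$ for every
  initialization.
\end{enumerate}
\end{theorem}

The words ``for every initialization'' are implicit in the original statement. They
are needed, since a trajectory that starts at $\theta^*$ stays there for any $\eta$.
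Our proof shows that such exceptional starting points are rare, and it also gives a
rate (see App.~\ref{app:rates}).

\begin{proposition}[Convergence and divergence rates]\label{prop:rates}
In the setting of Thm.~\ref{thm:main}, let $H$ have rank $r\ge1$ and smallest nonzero
eigenvalue $h$.
\begin{enumerate}
  \item If $\eta\le\etaVar$, then for all $t\ge1$,
  \[
    \E\|x_t^\perp\|^2\le
    r\,\Big[1-2\eta h\Big(1-\frac{\eta}{\etaVar}\Big)\Big]^t\,\E\|x_0^\perp\|^2 .
  \]
  \item If $\eta>\etaVar$, then $\E\|x_t^\perp\|^2$ grows exponentially whenever
  $\E[x_0x_0^\T]$ is nonsingular. It is also unbounded for every deterministic $x_0$
  outside a proper linear subspace of $\R^d$.
\end{enumerate}
\end{proposition}

\subsection{Non-interpolating minima}

When the individual gradients do not vanish, the term $v_t$ in \eqref{eq:dyn} keeps
injecting noise.

\begin{definition}[Regular minima]
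The minimum $\theta^*$ is \emph{regular} if $H_i$ is PSD for every $i\in[n]$.
\end{definition}

This noise changes the limit of the second moment but not the threshold (see proof in
App.~\ref{app:regular}).

\begin{theorem}[Stability and covariance limit for regular minima;
\citealp{mulayoff2024}, Thms.~11 and~12]\label{thm:regular}
Let $\theta^*$ be a regular minimum, let $\{x_t\}$ follow Def.~\ref{def:lin}, and put
$\Sigma_g^\perp=\frac1n\sum_ig_i^\perp(g_i^\perp)^\T$. Then
\begin{enumerate}
  \item for $B<n$, $\E\|x_t^\parallel\|^2\to\infty$ if and only if
  $\sum_i\|g_i^\parallel\|^2>0$;
  \item if $\eta<\etaVar$, then for every initialization $\E\|x_t^\perp\|^2$ is
  bounded and
  \[
    \lim_{t\to\infty}\vect\big(\E[x_t^\perp(x_t^\perp)^\T]\big)
    =\eta p\,(2C-\eta D)^\dagger\,\vect(\Sigma_g^\perp);
  \]
  \item if $\E\|x_t^\perp\|^2$ is bounded for every initialization, then
  $\eta\le\etaVar$.
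\end{enumerate}
\end{theorem}

We exclude $B=n$ from the first statement because a full batch gives $v_t=0$.

\subsection{Derivation of the stability threshold}\label{sec:proof}

The following estimate applies to any i.i.d.\ sequence of symmetric matrices.

\begin{lemma}[Growth of symmetric random products]\label{lem:key}
Let $A_0,A_1,\dots$ be i.i.d.\ random symmetric matrices in $\R^{d\times d}$ with
$\E\normF{A_0}^2<\infty$. Put $M_t=A_{t-1}\cdots A_0$, $Q=\E[A_0\otimes A_0]$ and
$\lambda=\lmax(Q)$. Then $\lambda=\|Q\|$ and
\begin{equation}\label{eq:sandwich}
  \lambda^t\le\E\normF{M_t}^2\le d\,\lambda^t\qquad\text{for all }t\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Q$ is symmetric, and $Q^t=\E[M_t\otimes M_t]$ by independence. With
$u=\vect(I)$,
\begin{equation}\label{eq:chain}
  \|Q\|^t=\big\|\E[M_t\otimes M_t]\big\|\le\E\normF{M_t}^2=u^\T Q^tu
  \le d\,\lmax(Q^t).
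\end{equation}
The first step uses the symmetry of $Q$. The second is the triangle inequality
together with $\|M\otimes M\|\le\normF{M\otimes M}=\normF{M}^2$. The third uses
$u^\T(M\otimes M)u=\Tr(MM^\T)$, and the last uses $\|u\|^2=d$.

For odd $t$ the function $s\mapsto s^t$ is increasing on $\R$, so
$\lmax(Q^t)=\lambda^t$ and \eqref{eq:chain} gives $\|Q\|\le d^{1/t}\lambda$. Letting
$t\to\infty$ through odd values, we get $\|Q\|\le\lambda$, and hence $\|Q\|=\lambda$.
Therefore $\lmax(Q^t)=\lambda^t$ for every $t$, and \eqref{eq:chain} becomes
\eqref{eq:sandwich}.
\end{proof}

We now prove Thm.~\ref{thm:main}. Here $v_t=0$, so that $x_t=M_tx_0$.

\paragraph{First statement, and removal of the null space.}
If $Hy=0$, then the nonnegative numbers $y^\T H_iy$ sum to zero, and so $H_iy=0$ for
all $i$. Choose orthonormal coordinates in which
$H=\mathrm{diag}(h_1,\dots,h_r,0,\dots,0)$ with all $h_j>0$. This conjugates $C$ and
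$D$ by the same orthogonal matrix, so it does not affect $\etaVar$. Each $H_i$ now
vanishes outside its leading $r\times r$ block. Thus the last $d-r$ coordinates of
$x_t$ never change, which is the first statement. The first $r$ coordinates follow
\eqref{eq:dyn} with each $H_i$ replaced by its leading block.

In these coordinates $C$ is diagonal, and $D$ vanishes outside the rows and columns
indexed by $[r]\times[r]$. Passing to the leading blocks therefore only deletes zero
rows and columns from $C^\dagger D$. This preserves $\etaVar$, as the remaining matrix
has a positive top eigenvalue (see below). Hence we may assume that $d=r$. Then
$x_t=x_t^\perp$, and $C$ is positive definite.

\paragraph{The transition matrix.}
A given index lies in $\batch_t$ with probability $\frac Bn$, and two given distinct
indices both do so with probability $\frac{B(B-1)}{n(n-1)}$. Since
$1-p=\frac{n(B-1)}{B(n-1)}$, the two cases combine into
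\begin{equation}\label{eq:sampling}
  \frac{1}{B^2}\,\mathbb{P}(i\in\batch_t,\ j\in\batch_t)
  =\frac{1-p}{n^2}+\frac pn\,\delta_{ij}.
\end{equation}
So the batch Hessian $\hat H_t=\frac1B\sum_{i\in\batch_t}H_i$ satisfies
$\E[\hat H_t]=H$ and $\E[\hat H_t\otimes\hat H_t]=D$. In particular, $D$ is PSD and
nonzero. The same is then true of $S=C^{-1/2}DC^{-1/2}$, which is similar to
$C^{-1}D$. Thus $\lmax(S)=\lmax(C^{-1}D)>0$ and $\etaVar=2/\lmax(S)$. Expanding
$Q=\E[(I-\eta\hat H_t)\otimes(I-\eta\hat H_t)]$ gives
\begin{equation}\label{eq:congruence}
  I-Q=2\eta C-\eta^2D=\eta\,C^{1/2}\,(2I-\eta S)\,C^{1/2}.
\end{equation}
Hence $I-Q$ is PSD, or positive definite, exactly when $2I-\eta S$ is. In terms of
$\lambda=\lmax(Q)$,
\begin{equation}\label{eq:iff}
  \lambda\le1\iff\eta\le\etaVar,\qquad\qquad\lambda<1\iff\eta<\etaVar .
\end{equation}

\paragraph{Second and third statements.}
As $x_0$ is independent of $M_t$, the upper bound in \eqref{eq:sandwich} gives
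\begin{equation}\label{eq:upper}
  \E\|x_t\|^2\le\E\normF{M_t}^2\;\E\|x_0\|^2\le d\,\lambda^t\,\E\|x_0\|^2 .
\end{equation}
Recall that $\lambda=\|Q\|\ge0$. By \eqref{eq:iff}, the right side is bounded if
$\eta\le\etaVar$, and it tends to zero if $\eta<\etaVar$. If $\eta>\etaVar$, then
$\lambda>1$, and the lower bound in \eqref{eq:sandwich} gives
\[
  \sum_{j=1}^d\E\|M_te_j\|^2=\E\normF{M_t}^2\ge\lambda^t\to\infty .
\]
So $\limsup_t\E\|x_t\|^2=\infty$ for at least one of the initializations $x_0=e_j$.
This proves Thm.~\ref{thm:main}.\qed

\section{Related work}

Mean square stability of SGD near minima was studied by \citet{wu2018} and
\citet{ma2021}, and the expression for $Q$ is due to the latter. The theorems proved
here are those of \citet{mulayoff2024}. The separation of the null space and the
passage from $\lmax(Q)\le1$ to \eqref{eq:threshold} are condensed versions of steps in
their proof. Thresholds of this form appeared earlier for least squares. In adaptive
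filtering, \citet{alnaffouri2003} bound the step size by the minimum of a generalized
eigenvalue term and a second term that keeps the spectrum above $-1$.
\citet{defossez2015} obtained the threshold for single-sample least squares with
invertible $H$. In that setting, the contraction factor of Prop.~\ref{prop:rates}
appears in their Lemma~1. \citet{jain2018} studied the mini-batch case. More recently,
\citet{meterez2026} and \citet{cai2026} used spectral conditions on the second-moment
operator to study language model training.

The equality $\lmax(Q)=\|Q\|$ is a special case of Perron--Frobenius theory for
cone-preserving maps \citep{krein1948,evans1978}. \citet{song2026} apply that theory to
the mean square stability of zeroth-order methods. For self-adjoint maps there is also
the classical variational argument, which replaces an extremal eigenvector by its
absolute value. This is the last step in the proof of the theorem on symmetric
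Kronecker systems in \citet[Thm.~14]{mulayoff2024}. All of these routes first produce a
PSD eigenvector, and then relate it to the trajectories in a separate step. In
Lemma~\ref{lem:key}, the bounds on the trajectories are themselves the proof of the
spectral equality, so the eigenvector is never needed. It can be recovered afterwards
(see App.~\ref{app:kronecker}).

The ingredients of Lemma~\ref{lem:key} are classical. Computing moments of random
matrix products through Kronecker powers goes back to \citet{bellman1954}. It is well
known that their mean square growth rate is the spectral radius of the expected
Kronecker square; see \citet{protasov1997}, and \citet{blondel2005} for related
estimates. The closest argument we know is that of \citet{lototsky2015}, who bounds the
spectral radius of a sum of Kronecker squares by comparing its powers with second
moments and taking roots. For SGD, \citet{dexter2024} work with $\E\normF{M_t}^2$ to
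derive conditions for divergence. Using odd powers to control negative eigenvalues is
familiar from the counting of walks in graphs. Our contribution is the observation that
for symmetric factors these ideas fit into the single chain \eqref{eq:chain}, which is
enough for the exact threshold, including its endpoint.

\section{Conclusion}

We proved the exact mean square stability threshold of SGD from a two-sided bound on
the mean squared norm of a product of update matrices. Apart from a finite second
moment, the bound requires only that these matrices be symmetric and i.i.d. The batch
sampling scheme enters only through the first two moments of the batch Hessian. The
same proof therefore applies to sampling with replacement, where $p=1/B$. Symmetry is
essential to the argument, so it does not directly cover methods with momentum.

\begin{thebibliography}{99}

\bibitem[Al-Naffouri and Sayed(2003)]{alnaffouri2003}
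T.~Y. Al-Naffouri and A.~H. Sayed.
Transient analysis of data-normalized adaptive filters.
\emph{IEEE Transactions on Signal Processing}, 51(3):639--652, 2003.

\bibitem[Bellman(1954)]{bellman1954}
R.~Bellman.
Limit theorems for non-commutative operations.~I.
\emph{Duke Mathematical Journal}, 21:491--500, 1954.

\bibitem[Blondel and Nesterov(2005)]{blondel2005}
V.~D. Blondel and Y.~Nesterov.
Computationally efficient approximations of the joint spectral radius.
\emph{SIAM Journal on Matrix Analysis and Applications}, 27(1):256--272, 2005.

\bibitem[Cai et~al.(2026)]{cai2026}
Y.~Cai, H.~Wen, H.~Huang, D.~Liu, Y.~Ma, and K.~Lyu.
Does LLM pre-training typically occur at the edge of stability?
arXiv:2610.36778, 2026.

\bibitem[D\'efossez and Bach(2015)]{defossez2015}
A.~D\'efossez and F.~Bach.
Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling
distributions. In \emph{AISTATS}, 2015. arXiv:1412.0156.

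\bibitem[Dexter et~al.(2024)]{dexter2024}
G.~Dexter, B.~Ocejo, S.~Keerthi, A.~Gupta, A.~Acharya, and R.~Khanna.
A precise characterization of SGD stability using loss surface geometry.
arXiv:2401.12332, 2024.

\bibitem[Evans and H{\o}egh-Krohn(1978)]{evans1978}
D.~E. Evans and R.~H{\o}egh-Krohn.
Spectral properties of positive maps on $C^*$-algebras.
\emph{Journal of the London Mathematical Society} (2), 17:345--355, 1978.

\bibitem[Jain et~al.(2018)]{jain2018}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford.
Parallelizing stochastic gradient descent for least squares regression: Mini-batching,
averaging, and model misspecification.
\emph{Journal of Machine Learning Research}, 18(223):1--42, 2018.

\bibitem[Krein and Rutman(1948)]{krein1948}
M.~G. Krein and M.~A. Rutman.
Linear operators leaving invariant a cone in a Banach space.
\emph{Uspekhi Matematicheskikh Nauk}, 3(1):3--95, 1948.

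\bibitem[Lototsky(2015)]{lototsky2015}
S.~V. Lototsky.
Simple spectral bounds for sums of certain Kronecker products.
\emph{Linear Algebra and its Applications}, 469:114--129, 2015.

\bibitem[Ma and Ying(2021)]{ma2021}
C.~Ma and L.~Ying.
On linear stability of SGD and input-smoothness of neural networks.
In \emph{NeurIPS}, 2021. arXiv:2105.13462.

\bibitem[Meterez et~al.(2026)]{meterez2026}
A.~Meterez, P.~A. Nair, D.~Morwani, C.~Pehlevan, S.~Kakade, and A.~Damian.
A defense of the quadratic model. arXiv:2607.21716, 2026.

\bibitem[Mulayoff and Michaeli(2024)]{mulayoff2024}
R.~Mulayoff and T.~Michaeli.
Exact mean square linear stability analysis for SGD.
In \emph{COLT}, 2024. arXiv:2306.07850.

\bibitem[Protasov(1997)]{protasov1997}
V.~Yu. Protasov.
The generalized joint spectral radius. A geometric approach.
\emph{Izvestiya: Mathematics}, 61(5):995--1030, 1997.

\bibitem[Song et~al.(2026)]{song2026}
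M.~Song, L.~Zhang, B.~Li, N.~He, M.~Muehlebach, and S.~Oh.
Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

\bibitem[Wu et~al.(2018)]{wu2018}
L.~Wu, C.~Ma, and W.~E.
How SGD selects the global minima in over-parameterized learning: A dynamical
stability perspective. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix

\section{Notations and the Kronecker product}\label{app:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a
matrix, and $\normF{\cdot}$ for the Frobenius norm. The symbol $\lmax$ denotes the
largest eigenvalue, with its sign, and $X^\dagger$ is the Moore--Penrose inverse of
$X$. The vector $\vect(X)$ stacks the columns of $X$, and $e_1,\dots,e_d$ is the
standard basis. We write $X\succeq Y$ when $X-Y$ is PSD. The Kronecker product obeys
the following rules, each of which can be checked entry by entry:
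\begin{align*}
  (X\otimes Y)^\T&=X^\T\otimes Y^\T, &
  (X\otimes Y)(Z\otimes W)&=XZ\otimes YW,\\
  \normF{X\otimes Y}&=\normF{X}\normF{Y}, &
  (X\otimes X)\,\vect(Y)&=\vect(XYX^\T).
\end{align*}
The remaining appendices are not used in the proof of Thm.~\ref{thm:main}.

\section{Proof of Proposition~\ref{prop:rates}}\label{app:rates}

As in Sec.~\ref{sec:proof}, we pass to the first $r$ coordinates and assume $d=r$.
Nonsingularity of $\E[x_0x_0^\T]$ is inherited by its leading block, and the preimage
of a proper subspace of $\R^r$ under the coordinate projection is a proper subspace.

\paragraph{First statement.}
We have $2I-\eta S\succeq2(1-\eta/\etaVar)I\succeq0$ and $C\succeq hI$. By
\eqref{eq:congruence}, $I-Q\succeq2\eta h(1-\eta/\etaVar)I$. Hence
$0\le\lambda\le1-2\eta h(1-\eta/\etaVar)$, and the claim follows from
\eqref{eq:upper}.

\paragraph{Second statement.}
Now $\lambda>1$. If $\E[x_0x_0^\T]\succeq cI$ with $c>0$, then by independence and
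\eqref{eq:sandwich},
\[
  \E\|x_t\|^2=\Tr\big(\E[M_t^\T M_t]\,\E[x_0x_0^\T]\big)
  \ge c\,\E\normF{M_t}^2\ge c\,\lambda^t .
\]
The vectors $x$ with $\sup_t\E\|M_tx\|^2<\infty$ form a linear subspace. We showed in
Sec.~\ref{sec:proof} that it misses some $e_j$, so it is proper.\qed

\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

From $\sum_ig_i=0$ and \eqref{eq:sampling} we get
\begin{equation}\label{eq:noise}
  \E[v_t]=0,\qquad\E[v_tv_t^\T]=\frac{\eta^2p}{n}\sum_{i=1}^ng_ig_i^\T .
\end{equation}
The block structure of the $H_i$, equations \eqref{eq:congruence} and \eqref{eq:iff},
and the bounds on $M_t$ do not involve the gradients, so they remain valid.

\paragraph{First statement.}
In the null space, $x_t^\parallel=x_0^\parallel-\sum_{s<t}v_s^\parallel$. The
increments are centered, and they are independent of each other and of $x_0$. Thus
\[
  \E\|x_t^\parallel\|^2=\E\|x_0^\parallel\|^2
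  +t\,\frac{\eta^2p}{n}\sum_{i=1}^n\|g_i^\parallel\|^2 ,
\]
and $p>0$ when $B<n$.

\paragraph{Second statement.}
We work in the first $r$ coordinates. Unrolling \eqref{eq:dyn} gives
\[
  x_t=M_tx_0-\sum_{s=0}^{t-1}w_{s,t},\qquad w_{s,t}=A_{t-1}\cdots A_{s+1}v_s ,
\]
where an empty product is $I$. For $s<s'$, the matrix $w_{s,t}w_{s',t}^\T$ is linear in
$v_s$, with coefficients that depend only on later batches. It therefore has mean zero.
By independence and \eqref{eq:noise},
$\vect(\E[w_{s,t}w_{s,t}^\T])=\eta^2p\,Q^{t-1-s}\vect(\Sigma_g^\perp)$. If
$\eta<\etaVar$, then $\|Q\|=\lambda<1$. So the vectorized second moment of
$\sum_sw_{s,t}$ is
\[
  \eta^2p\sum_{k=0}^{t-1}Q^k\,\vect(\Sigma_g^\perp)
  \;\longrightarrow\;\eta^2p\,(I-Q)^{-1}\vect(\Sigma_g^\perp)
  =\eta p\,(2C-\eta D)^{-1}\vect(\Sigma_g^\perp).
\]
The term $M_tx_0$ tends to zero in mean square, as in \eqref{eq:upper}. By the
Cauchy--Schwarz inequality, $\vect(\E[x_tx_t^\T])$ has the same limit, and in
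particular $\E\|x_t\|^2$ is bounded. In the full space, $2C-\eta D$ is block diagonal
with respect to the index set $[r]\times[r]$ and its complement, and
$\vect(\Sigma_g^\perp)$ is supported on the first block. The inverse may therefore be
written as the Moore--Penrose inverse of the full matrix.

\paragraph{Third statement.}
Run \eqref{eq:dyn} from $e_j$ and from $0$ with the same batches, again in the first
$r$ coordinates. The two trajectories differ by $M_te_j$. If all trajectories are
bounded in mean square, then $\sum_j\E\|M_te_j\|^2$ is bounded. This sum is at least
$\lambda^t$, so $\lambda\le1$, and \eqref{eq:iff} gives $\eta\le\etaVar$.\qed

\section{Recovering the theorem on symmetric Kronecker systems}\label{app:kronecker}

Let $Q=\sum_{i=1}^mY_i\otimes Y_i$ with symmetric $Y_i\in\R^{d\times d}$. Theorem~14 of
\citet{mulayoff2024} says that (1) $Q$ has an eigenbasis of vectorized symmetric and
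skew-symmetric matrices, (2) $\lambda=\lmax(Q)$ is its spectral radius, and (3) some
eigenvector for $\lambda$ is a vectorized PSD matrix. To derive this, let $A_t$ equal
$\sqrt m\,Y_i$ with $i$ uniform on $[m]$, so that $Q=\E[A_t\otimes A_t]$.

\paragraph{First and second statements.}
The self-adjoint map $X\mapsto\sum_iY_iXY_i$ preserves the symmetric matrices and the
skew-symmetric matrices, so it can be diagonalized on each of these complementary
subspaces. The second statement is the equality $\lambda=\|Q\|$ of
Lemma~\ref{lem:key}.

\paragraph{Third statement.}
If $\lambda=0$, then $Q=0$ and $u=\vect(I)$ is such an eigenvector. Otherwise, let
\[
  z_t=\Big(\frac Q\lambda\Big)^t\Big(I+\frac Q\lambda\Big)u
  =\vect\Big(\lambda^{-t}\,\E[M_tM_t^\T]+\lambda^{-t-1}\,\E[M_{t+1}M_{t+1}^\T]\Big).
\]
The matrix on the right is PSD, and its trace is at least $2$ by \eqref{eq:sandwich}.
The eigenvalues of $Q/\lambda$ lie in $[-1,1]$, and $s^t(1+s)\to0$ for $s\in[-1,1)$.
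Hence $z_t$ converges to a vector in the eigenspace of $\lambda$. This limit is the
vectorization of a PSD matrix of trace at least $2$, so it is nonzero.\qed

\end{document}
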